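\documentclass[reqno, 10pt]{amsart}

\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\no}{\noindent}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}

\title[Concordance of the $K$-extremal copula]
{Lower bounds for the multivariate concordance of the $K$-extremal copula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $C_K$ be the limiting copula of the $K$ largest order statistics of an iid sample from a continuous distribution, and let $L=\log K$. We prove that every $K$-dimensional copula $D$ satisfies
$$
\int C_K\,dD\ \ge\ \exp\Big\{-\tfrac18L^2-\tfrac{3a}{4}(L/2)^{4/3}+\tfrac38L\log L-O(L)\Big\},
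$$
where $-a$ is the largest zero of the Airy function. The product copula attains this bound up to the term $O(L)$. This determines the multivariate Spearman's rho of $C_K$ up to a power of $K$. It decays faster than every power of $K$, whereas Kendall's tau has order $K^{-1/2}$. We obtain the corresponding bounds for every sample size $n\ge K$.
\end{abstract}

\maketitle

\section{Introduction}

Sanfins and Valle \cite{sv} described the $K$-extremal copula $C_K$, the limit of the copula of the $K$ largest values of an iid sample. They proved that Spearman's rho between its first and last coordinates tends to zero as $K\to\infty$, and deduced the same for Kendall's tau from the inequality $\rho\ge\tau\ge0$. For two order statistics both measures are known exactly, see \cite{agk} and \cite{nb}. Here we ask how far this loss of dependence goes when all $K$ coordinates are taken into account. The closest earlier result is due to Fuchs and Schmidt \cite{fs}, who computed the multivariate Kendall's tau of order statistics. For $C_K$ it has order $K^{-1/2}$. We know of no earlier asymptotic result for the multivariate Spearman's rho.

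Spearman's rho is one of many indices obtained by integrating a copula against a reference copula $D$. Our main result is a lower bound on this integral which holds for all $D$. Its exponent has three explicit terms, and all three are attained by the product copula. Hence, up to a power of $K$, Spearman's rho is the smallest of these indices. It decays faster than every power of $K$, so the inequality between $\rho$ and $\tau$ is reversed in high dimension. The bounds are uniform in the sample size and also cover the copula of the whole ordered sample.

The proofs lead to the probability that a Brownian motion stays above a curve close to $\sqrt{2s\log s}$. For square root curves such probabilities decay polynomially, as shown by Breiman \cite{breiman}. The treatment of moving boundaries by a change of measure goes back to Novikov \cite{novikov}. The role of the Airy function near a concave boundary is known from Groeneboom \cite{groeneboom} and from Ferrari and Spohn \cite{ferrarispohn}, whose diffusion we adapt, and a time dependent version appears in Maillard and Zeitouni \cite{mz}. In our problem the boundary is random, and only its one-dimensional marginals are known. We handle this by a change of measure whose density has a deterministic lower bound and under which a correlation inequality separates the constraints.

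Section \ref{sec:stat} contains the results and the four lemmas on which they rest. Section \ref{sec:proofs} contains the proofs, in the same order.

\section{Statements}
\label{sec:stat}

For $2\le K\le n$, let $\tilde C^{(n)}_K$ be the copula of the $K$ largest order statistics of an iid sample of size $n$ from a continuous distribution. It does not depend on that distribution, and it converges to $C_K$ as $n\to\infty$ by \cite[Proposition 2.4]{sv}. We put $\tilde C^{(\infty)}_K=C_K$. If $\Gamma_1<\Gamma_2<\dots$ are the partial sums of independent standard exponential variables, then $C_K$ is the copula of $(-\Gamma_1,\dots,-\Gamma_K)$.

When $U$ has distribution function $C$, the survival copula $\hat C$ is the distribution function of $(1-U_1,\dots,1-U_K)$. Write $\Pi(u)=\prod_j u_j$ and $M(u)=\min_j u_j$. Every $K$-dimensional copula $D$ defines an index
$$
\kappa_D(C)=\frac{\int\big(\frac12(C+\hat C)-\Pi\big)\,dD}{\int(M-\Pi)\,dD}.
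$$
The multivariate Spearman's rho is $\rho=\kappa_\Pi$, and Spearman's footrule is $\kappa_M$, see \cite{joe} and \cite{ubeda}. Copulas $D$ which are invariant under the symmetries of the cube give the measures of concordance studied in \cite{fuchs}.

Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and define
$$
\Psi(t)=\frac{t^2}{8}+\frac{3a}{4}\Big(\frac t2\Big)^{4/3}-\frac38\,t\log t,\qquad \Psi(0)=0 .
$$
Put $K^*=\min(K,n-K+1)$ and
$$
R_{K,n}=\exp\{-2\Psi(\log K)+\Psi(\log K^*)\}.
$$
Thus $R_{K,n}=e^{-\Psi(\log K)}$ when $n\ge 2K$, while $R_{n,n}=e^{-2\Psi(\log n)}$.

In the next four propositions $2\le K\le n\le\infty$ with $K$ finite, and $C$ is either $\tilde C^{(n)}_K$ or its survival copula. The letter $c$ denotes positive absolute constants, which may change from line to line, and the constants in $O(\cdot)$ are absolute as well. We begin with the lower bound.

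\begin{proposition}
\label{prop:lower}
For every $\delta\in(0,1)$ there is a constant $c_\delta$, depending only on $\delta$, such that every random vector $V=(V_1,\dots,V_K)$ with uniform marginals on $(0,1)$ satisfies
$$
\PP\big(C(V)\ge K^{-c_\delta}R_{K,n}\big)\ge1-\delta .
$$
In particular, $\int C\,dD\ge K^{-c}R_{K,n}$ for every copula $D$.
\end{proposition}

The product copula shows that this cannot be improved by more than a power of $K$.

\begin{proposition}
\label{prop:upper}
We have $\int C\,d\Pi\le K^{c}R_{K,n}$.
\end{proposition}

For the indices $\kappa_D$ these bounds have the following consequence.

\begin{proposition}
\label{prop:rho}
If $K$ exceeds an absolute constant, then $\kappa_D(C)\ge K^{-c}R_{K,n}$ for every copula $D$, and $\rho(C)\le K^cR_{K,n}$. In particular,
$$
\log\rho(C_K)=-\frac{(\log K)^2}{8}-\frac{3a}{4}\Big(\frac{\log K}{2}\Big)^{4/3}+\frac38\log K\,\log\log K+O(\log K),
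$$
and the copula of all $n$ order statistics satisfies $\log\rho(\tilde C^{(n)}_n)=-2\Psi(\log n)+O(\log n)$.
\end{proposition}

We do not determine the terms of order $\log K$, nor the copula $D$ which minimizes $\int C\,dD$ exactly.

\begin{remark}
The multivariate Kendall's tau is $\tau(C)=(2^K\int C\,dC-1)/(2^{K-1}-1)$. The integral $\int C_K\,dC_K$ is the probability that the difference of two independent copies of $(\Gamma_j)$ stays positive for $K$ steps. By Sparre Andersen's theorem \cite[Section XII.7]{feller} it equals $\binom{2K}{K}4^{-K}$; see \cite{fs} for finite samples. Hence $\tau(C_K)\sim2/\sqrt{\pi K}$, and Proposition \ref{prop:rho} gives $\rho(C_K)=o(\tau(C_K)^p)$ for every $p>0$.
\end{remark}

We also identify the other end of the range of $\int C\,dD$. The limit law behind the next result is of Darling--Erd\H{o}s type \cite{de}, and for $K=n$ it is in \cite{mns}. What we need in addition is convergence of the means.

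\begin{proposition}
\label{prop:diag}
As $K\to\infty$, uniformly in $n$,
$$
\max_D\int C\,dD=\int_0^1C(u,\dots,u)\,du\sim\frac{1}{\log(K^2/K^*)\,\log\log K}\,.
$$
\end{proposition}

\medskip

We now describe the tools. Fix a finite $n$ and a sign $\epsilon=\pm1$, and put $N=n+1$. The ratios $\Gamma_j/\Gamma_N$, $1\le j\le n$, are distributed as the increasing order statistics of $n$ independent uniform variables. Define
$$
\sigma_j^2=\frac{j(N-j)}{N},\qquad Z_j=\frac{\epsilon N}{\sigma_j}\Big(\frac{\Gamma_j}{\Gamma_N}-\frac jN\Big),\qquad q_j(x)=\PP(Z_j>x),\qquad U_j=q_j(Z_j).
$$
The distribution function of $(U_1,\dots,U_K)$ is $\tilde C^{(n)}_K$ if $\epsilon=1$, and its survival copula if $\epsilon=-1$. Reversing the order of $(U_1,\dots,U_n)$ has the same effect on its law as changing the sign $\epsilon$.

Let $\varphi$ and $\tail$ be the standard normal density and tail function. Let $X$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|t-t'|/2}$. We attach to the rank $j$ the time $t_j=t(j)$, where
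$$
t(r)=\log\frac{rN}{N-r},\qquad\text{and we put}\qquad\theta(t)=\min(t,\,2\log N-t).
$$
A direct computation gives, for $0<r<N$,
\begin{equation}
\label{eq:time}
\min(r,N-r)\le e^{\theta(t(r))}\le2\min(r,N-r),\qquad t'(r)\le4e^{-\theta(t(r))}.
\end{equation}
Finally, put $L=\log K$, $J=\lceil L^{10}\rceil$ and $K'=\min(K,n-J)$. The ranks $J<j\le K'$ are called \emph{middle} ranks. The first lemma deals with these ranks and the second with the remaining ones.

\begin{lemma}
\label{lem:coupling}
If $K$ exceeds an absolute constant, then $U$ and $X$ can be coupled so that, outside an event of probability at most $e^{-L^2}$,
$$
U_j=\big(1+O(1/L)\big)\,\tail(X_t)\quad\text{for all middle ranks $j$ and all }t\in[t_{j-1},t_j].
$$
\end{lemma}

\begin{lemma}
\label{lem:outer}
For $1\le l\le n/2$ and $x\ge1$,
$$
\PP(U_j\le e^{-x}\text{ for all }j\le l)\ge\exp\{-c\,x\log(2l)\}.
$$
\end{lemma}

The last two lemmas concern $X$ alone. The critical level for this process is
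$$
b(t)=\sqrt{2t-3\log t},
$$
and, as $t\to\infty$, it satisfies
\begin{equation}
\label{eq:b}
\frac{b(t)^2}{8}+\frac a2\Big(\frac{b(t)}2\Big)^{2/3}=\Psi'(t)+O(1),\qquad e^t\varphi(b(t))\sim\frac{b(t)^3}{4\sqrt\pi}\,.
\end{equation}

\begin{lemma}
\label{lem:barrier}
There is an absolute constant $t_*$ such that, for $t_*\le T_1<T_2$, any finite family of times $\theta_j\in[T_1,T_2]$ and any real numbers $x_j$,
$$
\PP(X_{\theta_j}\ge x_j\text{ for all }j)\ge\exp\Big\{-\Psi(T_2)+\Psi(T_1)-cT_2-c\sum_jb(\theta_j)\big(x_j-b(\theta_j)\big)_+^3\Big\}.
$$
\end{lemma}

\begin{lemma}
\label{lem:norm}
For all sufficiently large $m$, the operator on $L^2(\varphi\,dx)$ given by
$$
P_mf(x)=\EE\Big[\exp\Big\{-\frac{e^m}{8}\int_0^1\tail(X_t)\,dt\Big\}f(X_1)\,\Big|\,X_0=x\Big]
$$
has norm at most $\exp\{-\Psi'(m)+c\}$.
\end{lemma}

\section{Proofs}
\label{sec:proofs}

We start with three observations. First, independent random variables are associated \cite{epw}: if some events are all increasing, or all decreasing, in these variables, then the probability of their intersection is at least the product of their probabilities. This applies to the events $\{U_j\le v_j\}$, because order statistics are increasing functions of the sample. In particular $C\ge\Pi$. It also applies to increasing events of a real Markov chain with stochastically increasing kernels, since the quantile construction writes such a chain as an increasing function of independent uniform variables. The values of $X$ at finitely many times form such a chain.

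Second, it suffices to treat finite $n$ and large $K$. The case $n=\infty$ follows from the pointwise convergence of $\tilde C^{(n)}_K$ and of its survival copula, since our bounds are uniform in $n$ and $R_{K,n}$ is constant for $n\ge2K$. For bounded $K$, the number $R_{K,n}$ lies between two positive constants. Proposition \ref{prop:upper} is then trivial, and Proposition \ref{prop:lower} follows from $C\ge\Pi$ and $\PP(\min_jV_j<\delta/K)\le\delta$.

Third, for large $K$ we have $R_{K,n}\ge e^{-L^2/2}$ and
\begin{equation}
\label{eq:total}
\int_{t_J}^{t_{K'}}\Psi'(\theta(t))\,dt=-\log R_{K,n}+O(L).
\end{equation}
Indeed, by (\ref{eq:time}), the function $\theta$ first increases with slope one from $\log J+O(1)$ to $L+O(1)$. If $K\le N/2$, this covers the whole interval and $K^*=K$. Otherwise $K^*=N-K$, and $\theta$ then decreases with slope $-1$ to $\log\max(K^*,J)+O(1)$. Now (\ref{eq:total}) follows because $\Psi'=O(L)$ on this range and $\Psi=O(\log^2L)$ on $[0,\log J+O(1)]$.

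\bigskip

\no\textbf{Proof of Proposition \ref{prop:lower}:}
Divide the ranks $j\le K$ into three groups: those with $j\le J$, the middle ranks, and those with $j>n-J$. The last group may be empty. For fixed $v$, association bounds $C(v)$ from below by the product, over the three groups, of the probability that $U_j\le v_j$ throughout the group.

With probability at least $1-\delta/2$, we have $V_j\ge\delta/(4J)$ for all $j$ in the first and third groups. For such a value of $V$, Lemma \ref{lem:outer}, applied to $(U_1,\dots,U_n)$ and to its reversal, bounds each of these two factors from below by
$$
\exp\{-c\log(4J/\delta)\log(2J)\}.
$$
This is at least $1/K$ when $K$ is large in terms of $\delta$.

For a middle rank put $\theta_j=\theta(t_j)$ and $b_j=b(\theta_j)$, and define $x_j$ by $\tail(x_j)=v_j/2$. By Lemma \ref{lem:coupling}, the middle factor is at least
$$
\PP(X_{t_j}\ge x_j\text{ for all middle }j)-e^{-L^2}.
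$$
Use association again to separate the ranks $j\le N/2$ from the ranks $j>N/2$. Within each of these two sets $(X_{t_j})$ has the law of $(X_{\theta_j})$, because $X$ is stationary and reversible. Apply Lemma \ref{lem:barrier} to each set, taking for $[T_1,T_2]$ the image under $\theta$ of the corresponding part of $[t_J,t_{K'}]$. By (\ref{eq:total}), the middle factor is at least
\begin{equation}
\label{eq:middle}
R_{K,n}\exp\{-cL-c\,\Sigma(v)\}-e^{-L^2},\qquad\text{where }\ \Sigma(v)=\sum_{J<j\le K'}b_j(x_j-b_j)_+^3 .
\end{equation}

The mean of $\Sigma(V)$ depends only on the marginals of $V$. When $v_j=V_j$, the variable $x_j$ has density $2\varphi$ on $(0,\infty)$. So (\ref{eq:b}) gives
$$
\EE\big[b_j(x_j-b_j)_+^3\big]\le2b_j\varphi(b_j)\int_0^\infty y^3e^{-b_jy}\,dy=\frac{12\,\varphi(b_j)}{b_j^3}\le c\,e^{-\theta_j}.
$$
By (\ref{eq:time}), $\EE\,\Sigma(V)\le c\sum_{j\le K}1/\min(j,N-j)\le cL$. Hence $\Sigma(V)\le cL/\delta$ with probability at least $1-\delta/2$. In that case, for $K$ large in terms of $\delta$, the first term in (\ref{eq:middle}) is at least twice the second. Multiplying the three factors proves the first assertion. The second follows by taking $\delta=1/2$ and $V$ with distribution function $D$. $\square$

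\bigskip

\no\textbf{Proof of Proposition \ref{prop:upper}:}
We have
$$
\int C\,d\Pi=\EE\prod_{j\le K}(1-U_j)\le\EE\exp\Big\{-\sum_{J<j\le K'}U_j\Big\}.
$$
Outside the exceptional event of Lemma \ref{lem:coupling}, (\ref{eq:time}) gives
$$
\sum_{J<j\le K'}U_j\ge\frac12\int_J^{K'}\tail(X_{t(r)})\,dr\ge\frac18\int_{t_J}^{t_{K'}}e^{\theta(t)}\,\tail(X_t)\,dt .
$$
Apart from pieces of total length at most four, $[t_J,t_{K'}]$ is a union of $O(L)$ unit intervals, on each of which $\theta$ runs between two consecutive integers $m$ and $m+1$. Replace $e^{\theta(t)}$ by $e^m$ on each such interval and by zero on the remaining pieces.

By the Markov property, the resulting expectation is $\langle1,P1\rangle$ in $L^2(\varphi\,dx)$, where $P$ is a product of the corresponding operators $P_m$ and of contractions. By Lemma \ref{lem:norm} it is at most $\exp\{-\sum\Psi'(m)+cL\}$, with one term in the sum for each unit interval. On the relevant range $\Psi''=O(1)$ and $\Psi'=O(L)$, so the sum differs from the integral in (\ref{eq:total}) by $O(L)$. Therefore
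$$
\int C\,d\Pi\le K^cR_{K,n}+e^{-L^2},
$$
and the last term is smaller than $R_{K,n}$. $\square$

\bigskip

\no\textbf{Proof of Proposition \ref{prop:rho}:}
Let $V$ have distribution function $D$. By Markov's inequality, the average of its coordinates is at most $3/4$ with probability at least $1/3$, and then $\Pi(V)\le(3/4)^K$. Since $C\ge\Pi$, Proposition \ref{prop:lower} with $\delta=1/6$ gives
$$
\int(C-\Pi)\,dD\ge\tfrac16\big(K^{-c}R_{K,n}-(3/4)^K\big).
$$
The same holds for $\hat C$. The term $(3/4)^K$ is negligible, and the denominator of $\kappa_D$ lies in $(0,1)$. This proves the lower bound. For $D=\Pi$ the denominator is $1/(K+1)-2^{-K}$, so the upper bound follows from Proposition \ref{prop:upper}. $\square$

\bigskip

\no\textbf{Proof of Proposition \ref{prop:diag}:}
If $V$ has distribution function $D$ and is independent of $U$, then
$$
\int C\,dD=\PP(V_j\ge U_j\text{ for all }j\le K)\le\EE\min_{j\le K}(1-U_j),
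$$
with equality for $D=M$. Changing $\epsilon$ replaces $U_j$ by $1-U_j$, so it is enough to study $\EE\min_{j\le K}U_j$. We argue along an arbitrary sequence $n=n(K)$. Put
$$
T=t_{K'}-t_J=\log(K^2/K^*)+O(\log L),\qquad X^*=\max_{t_J\le t\le t_{K'}}X_t .
$$

By Pickands' theorem \cite[Chapter 12]{llr}, if $x,T\to\infty$ with $Tx\varphi(x)/2\to z>0$, then $\PP(X^*\le x)\to e^{-z}$. Since $x\varphi(x)/2\sim u\log(1/u)$ for $u=\tail(x)$, the variable $T\log T\cdot\tail(X^*)$ converges in law to a standard exponential variable.

We check that it is uniformly integrable. Let $x\ge1$, let $f$ be smooth with compact support in $(-\infty,x)$, and put $I=\int f'^2\varphi$. By the Cauchy--Schwarz inequality, for $0\le y\le x$,
$$
f(y)^2\le I\int_0^x\frac{dz}{\varphi(z)}\le\frac{2I}{x\varphi(x)}.
$$
The Gaussian Poincar\'e inequality, applied to the odd extension of $f-f(0)$ from the negative half-line, gives $\int_{-\infty}^0(f-f(0))^2\varphi\le I$. Hence $\int f^2\varphi\le cI/(x\varphi(x))$. This bounds from below the spectrum of the process killed at $x$, and yields
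$$
\PP(X^*<x)\le\exp\{-Tx\varphi(x)/c\}.
$$
So, for large $T$, the probability $\PP(\tail(X^*)>u)$ is at most $\exp\{-uT\log T/c\}$ when $u\le T^{-1/2}$, and at most $\exp\{-\sqrt T/c\}$ when $T^{-1/2}<u\le1$. Uniform integrability follows.

By Lemma \ref{lem:coupling}, the variable $T\log T\cdot\min_{J<j\le K'}U_j$ has the same limit law and is also uniformly integrable. It remains to show that, with probability tending to one, the minimum over $j\le K$ is attained at a middle rank.

Let $J_1=\lceil(\log J)^{10}\rceil$. The limit law just obtained, with $J$ in place of $K$, shows that $\min_{J_1<j\le J}U_j$ has order $1/(\log J\log\log J)$ in probability. Also $\PP(\min_{j\le J_1}U_j\le1/L)\le J_1/L\to0$. Thus $\min_{j\le J}U_j>1/L$ with probability tending to one. By reversal, the same is true for the ranks $j>n-J$. The minimum over the middle ranks has the smaller order $1/(L\log L)$, which completes the proof. $\square$

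\bigskip

\no\textbf{Proof of Lemma \ref{lem:coupling}:}
By the theorem of Koml\'os, Major and Tusn\'ady \cite[Theorem 1]{kmt}, there is a coupling with a standard Brownian motion $W$ such that the differences $\Delta_j=\epsilon(\Gamma_j-j)-W(j)$ satisfy
$$
\PP\Big(\max_{j\le m}|\Delta_j|>c\log m+x\Big)\le c\,e^{-x/c}\qquad\text{for all }m\ge1,\ x>0 .
$$
For $0<r<N$ put
$$
X_{t(r)}=\frac{W(r)-rW(N)/N}{\sqrt{r(N-r)/N}}.
$$
This normalized Brownian bridge has the required covariance, and
$$
Z_j=\frac{N}{\Gamma_N}\Big(X_{t_j}+\frac{\Delta_j}{\sigma_j}-\frac{j\,\Delta_N}{N\sigma_j}\Big).
$$
Outside an event of probability at most $e^{-L^3}$ we have
$$
\max_{j\le K}|\Delta_j|\le cL^3,\quad|\Delta_N|\le c(L^3+\log N),\quad|W(N)|\le L^2\sqrt N,\quad\max_{j\le K}|X_{t_j}|\le L^2,
$$
and therefore $N/\Gamma_N=1+O(L^3/\sqrt K)$. For a middle rank, $\sigma_j^2\ge J/2$, $N-j\ge J$ and $j/(N\sigma_j)\le(N-j)^{-1/2}$. Also $\log N\le\log(2K)+\log(N-j)$. So $|Z_j-X_{t_j}|\le cL^{-2}$ outside that event. In particular, for all real $x$,
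\begin{equation}
\label{eq:tails}
\tail(x+cL^{-2})-e^{-L^3}\le q_j(x)\le\tail(x-cL^{-2})+e^{-L^3}.
\end{equation}

By (\ref{eq:time}), $t_j-t_{j-1}\le4L^{-10}$ for middle ranks. Hence the oscillation of $X$ on $[t_{j-1},t_j]$ exceeds $L^{-2}$ with probability at most $c\exp\{-L^6/c\}$. Moreover $\PP(|X_{t_j}|>2L)\le2e^{-2L^2}$. A union bound shows that, outside an event of probability at most $e^{-L^2}$,
$$
|Z_j-X_t|\le cL^{-2}\quad\text{and}\quad|X_t|\le2L+1
$$
for all $j$ and $t$ in the statement. On $[-3L,3L]$ we have $\tail\ge e^{-5L^2}$ and $(\log\tail)'=O(L)$. The lemma follows by taking $x=Z_j$ in (\ref{eq:tails}). $\square$

\bigskip

\no\textbf{Proof of Lemma \ref{lem:outer}:}
Split $\{1,\dots,l\}$ into $O(\log(2l))$ blocks $m\le j\le m'$ with $m'\le2m$. By association it suffices to show that, for one block, the event $E=\{U_j\le e^{-x}\text{ for }m\le j\le m'\}$ has probability at least $e^{-cx}$.

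By R\'enyi's representation of exponential order statistics, the variables $S_j=-n\log(1-\Gamma_j/\Gamma_N)$ can be written as $S_j=\sum_{i\le j}w_i\xi_i$. Here the $\xi_i$ are independent standard exponential variables, and $w_i=n/(n-i+1)\in[1,2]$ for $i\le l$. Put $\mu_j=\EE S_j\ge j$ and $h(y)=e^y-1-y$.

For $\lambda<1/2$, convexity of $w\mapsto-\log(1-\lambda w)$ gives $\EE e^{\lambda S_j}\le(1-2\lambda)^{-\mu_j/2}$. Let $y$ have the sign $\epsilon$ and satisfy $mh(y)=2x$. Chernoff's bound with $1-2\lambda=e^{-y}$ gives, for $j$ in the block,
$$
\PP\big(\epsilon\log(S_j/\mu_j)\ge|y|\big)\le e^{-\mu_jh(y)/2}\le e^{-x}.
$$
Thus $U_j\le e^{-x}$ whenever $\epsilon\log(S_j/\mu_j)\ge|y|$.

There is an absolute constant $c_0$ such that, with probability at least $1/2$, we have $|\log(S_j/\mu_j)|\le c_0/\sqrt m$ throughout the block. For $m\ge64$ this follows from Kolmogorov's inequality, because $S_{m'}$ has variance at most $8m$. For $m<64$ it holds because each $S_j/\mu_j$ lies between the minimum and the maximum of $\xi_1,\dots,\xi_{m'}$, and $m'<128$.

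Let $z=y+\epsilon c_0/\sqrt m$, and let $\QQ$ be the law obtained by multiplying $\xi_1,\dots,\xi_{m'}$ by $e^z$. Then $\QQ(E)\ge1/2$, and the relative entropy of $\QQ$ with respect to $\PP$ is $H=m'h(z)$. Considering $|y|\le1$ and $|y|>1$ separately, we see that $h(y+d)\le c(h(y)+d^2)$ for $|d|\le c_0$. So $H\le cx$. The entropy inequality $\QQ(E)\log(1/\PP(E))\le H+\log2$ finishes the proof. $\square$

\bigskip

\no\textbf{Proof of Lemma \ref{lem:barrier}:}
Write $X_t=e^{-t/2}B(e^t)$, where $B$ is a standard Brownian motion. Put $s_i=e^{T_i}$ and, for $s_1\le s\le s_2$,
$$
g(s)=\sqrt s\;b(\log s),\qquad Y_s=B(s)-g(s).
$$
Let $k=(b/2-2b'')^{1/3}$. With $b$, $k$ and their derivatives evaluated at $t=\log s$, we have
$$
g'(s)=s^{-1/2}(b/2+b'),\qquad g''(s)=-\tfrac12\beta(s)^3,\quad\text{where }\beta(s)=s^{-1/2}k .
$$
As $t\to\infty$, $bb'=O(1)$, $k^2=(b/2)^{2/3}+O(1)$ and $k'/k=O(1/t)$. We can therefore choose $t_*\ge1$ such that, for $t\ge t_*$,
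$$
g'>0,\qquad1\le k^3\le b,\qquad\beta\le1,\qquad\eta:=-\frac{\beta'}{\beta^3}=\frac{1/2-k'/k}{k^2}\in(0,1].
$$
By (\ref{eq:b}),
\begin{equation}
\label{eq:cost}
\frac12\int_{s_1}^{s_2}\big(g'^2+a\beta^2\big)\,ds=\Psi(T_2)-\Psi(T_1)+O(T_2).
\end{equation}

Let $A(z)=\mathrm{Ai}(z-a)$. This function has a simple zero at $0$, is positive on $(0,\infty)$ and decreases on $[a,\infty)$. It satisfies $A''=(z-a)A$, and $\log A(z)\sim-\frac23z^{3/2}$ as $z\to\infty$. Since $(A-zA')'=z(a-z)A\ge0$ on $[0,a]$, we have
\begin{equation}
\label{eq:A}
zA'(z)\le A(z)\qquad\text{for all }z>0 .
\end{equation}
Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to $A(z)^2e^{-z^2}$. We have $\pi((0,z))=O(z^3)$ near zero and $-\log\pi([z,\infty))=O(z^2)$ at infinity. Hence
\begin{equation}
\label{eq:pi}
\pi([z,\infty))\ge\exp\{-cz_+^3\}\qquad\text{for all real }z .
\end{equation}

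We now define a new law $\QQ$ for $Y$. Under $\QQ$, the variable $\beta(s_1)Y_{s_1}$ has law $\pi$ and
$$
dY_s=dW_s+\beta(s)\frac{A'}{A}\big(\beta(s)Y_s\big)\,ds,
$$
where $W$ is a Brownian motion. The drift is locally Lipschitz on $(0,\infty)$. The process $\zeta_s=\beta(s)Y_s$ solves
$$
d\zeta_s=\beta\,dW_s+\beta^2\Big(\frac{A'}{A}(\zeta_s)-\eta\,\zeta_s\Big)ds .
$$
Let $\zeta^*$ solve this equation with $\eta$ replaced by $1$, with the same initial value and the same noise. After a deterministic time change, $\zeta^*$ is a stationary diffusion with invariant law $\pi$. It reaches neither $0$ nor $\infty$, because its scale density $e^{z^2}A(z)^{-2}$ is integrable at neither end. By comparison, $\zeta\ge\zeta^*$. So $Y$ stays positive under $\QQ$, and by (\ref{eq:A}) it does not explode.

Solutions driven by the same noise do not cross, so the transition kernels of $Y$ under $\QQ$ are stochastically increasing. Let $E$ be the event in the statement. Its $j$th condition says that $\zeta$ is at least $k(\theta_j)(x_j-b(\theta_j))$ at time $e^{\theta_j}$. Association, (\ref{eq:pi}) and $k^3\le b$ give
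\begin{equation}
\label{eq:QE}
\QQ(E)\ge\exp\Big\{-c\sum_jb(\theta_j)\big(x_j-b(\theta_j)\big)_+^3\Big\}.
\end{equation}

It remains to bound $d\PP/d\QQ$ from below. Put $F(s,y)=A(\beta(s)y)/\beta(s)$. The drift of $Y$ under $\QQ$ is $\partial_y\log F$, and $\partial_y^2F=(\beta^3y-a\beta^2)F$. By (\ref{eq:A}) and $\beta'<0$, we have $\partial_s\log F\ge0$.

Given $Y_{s_1}$, we compare both laws with that of a Brownian motion without drift. By the Cameron--Martin formula and integration by parts, the density of $\PP$ is
$$
\exp\Big\{g'(s_1)Y_{s_1}-g'(s_2)Y_{s_2}-\frac12\int_{s_1}^{s_2}\big(\beta^3Y_s+g'^2\big)\,ds\Big\}.
$$
By the formulas of Girsanov and It\^o, the density of $\QQ$ is
$$
\frac{F(s_2,Y_{s_2})}{F(s_1,Y_{s_1})}\exp\Big\{-\int_{s_1}^{s_2}\Big((\partial_s\log F)(s,Y_s)+\frac12\beta^3Y_s-\frac a2\beta^2\Big)ds\Big\}.
$$
The second formula holds on paths which stay in a compact subset of $(0,\infty)$. By exhaustion it holds on all positive paths, and these have full $\QQ$-measure. In the ratio of the two densities the terms $\beta^3Y_s$ cancel. If $p$ and $q$ are the densities of $Y_{s_1}$ under $\PP$ and $\QQ$, we obtain, on positive paths,
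$$
\frac{d\PP}{d\QQ}\ge\frac{p(Y_{s_1})F(s_1,Y_{s_1})}{q(Y_{s_1})}\cdot\frac{e^{-g'(s_2)Y_{s_2}}}{F(s_2,Y_{s_2})}\cdot\exp\Big\{-\frac12\int_{s_1}^{s_2}\big(g'^2+a\beta^2\big)\,ds\Big\}.
$$

The first factor is at least $e^{-cT_2}$. Indeed, $k\ge1$ gives
$$
p(y)\ge(2\pi s_1)^{-1/2}\exp\{-\beta(s_1)^2y^2-b(T_1)^2\},
$$
so this factor is at least a constant multiple of $s_1^{-1/2}e^{-b(T_1)^2}/\max_{z\ge0}A(z)$.

The second factor is also at least $e^{-cT_2}$. Put $\lambda=g'(s_2)/\beta(s_2)$, so that $\lambda^3=O(T_2)$. Then the reciprocal of this factor is at most
$$
\beta(s_2)^{-1}\sup_{z>0}A(z)e^{\lambda z}\le c\sqrt{s_2}\,\sup_{z>0}e^{\lambda z-z^{3/2}/2}\le c\sqrt{s_2}\,e^{c\lambda^3}.
$$

With (\ref{eq:cost}) we get $d\PP/d\QQ\ge\exp\{-\Psi(T_2)+\Psi(T_1)-cT_2\}$ almost surely under $\QQ$. Together with (\ref{eq:QE}), this proves the lemma. $\square$

\bigskip

\no\textbf{Proof of Lemma \ref{lem:norm}:}
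The generator of $X$ is $\frac12(f''-xf')$. By the Feynman--Kac formula, $P_m$ is self-adjoint with norm $e^{-\lambda_m}$, where $\lambda_m$ is the infimum of
$$
\int\Big(\frac12f'^2+\frac{e^m}8\,\tail f^2\Big)\varphi\,dx
$$
over smooth compactly supported $f$ with $\int f^2\varphi\,dx=1$. The substitution $u=f\sqrt\varphi$ gives
$$
\lambda_m+\frac14=\inf_{\int u^2=1}\int\Big(\frac12u'^2+Gu^2\Big)dx,\qquad\text{where }\ G(x)=\frac{x^2}8+\frac{e^m}8\,\tail(x).
$$

Write $b=b(m)$. For large $m$, (\ref{eq:b}) and $\tail(b)\sim\varphi(b)/b$ give
$$
\frac{e^m}{8}\varphi(b)\ge\frac b4,\qquad\frac{e^m}{8}\,\tail(b)\ge\frac{b^2}{100}.
$$
The first inequality shows that $G$ decreases on $[0,b]$, and $G$ clearly decreases on $(-\infty,0]$. Therefore
$$
G(x)-\frac{b^2}8\ge\frac{b^2}{100}\quad\text{for }x\le b,\qquad G(x)-\frac{b^2}8\ge\frac b4(x-b)\quad\text{for }x\ge b .
$$

Put $\mu=\frac a2(b/2)^{2/3}$. This is the lowest eigenvalue of $-\frac12\partial_y^2+\frac b4y$ on $(0,\infty)$ with a Dirichlet condition at zero, since $A((b/2)^{1/3}y)$ is a positive eigenfunction. Put $d=10/b$ and $\nu=\mu-bd/4=\mu-5/2$. For large $m$ we have $0\le\nu\le b^2/200$, so $b^2/100-\nu\ge1/(2d^2)$. Hence
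$$
\int_{-\infty}^b\Big(\frac12u'^2+\Big(G-\frac{b^2}8-\nu\Big)u^2\Big)dx\ge\frac12\int_{-\infty}^b\Big(u'^2+\frac{u^2}{d^2}\Big)dx\ge\frac{u(b)^2}{2d}.
$$

Let $\tilde u$ be the continuous function which equals $u$ on $[b,\infty)$, is affine on $[b-d,b]$ and vanishes at $b-d$. Then $\frac12\int_{b-d}^b\tilde u'^2\,dx=u(b)^2/(2d)$. Moreover
$$
\frac b4(x-b)-\nu=\frac b4(x-b+d)-\mu,
$$
and this quantity is not positive on $[b-d,b]$. It follows that
$$
\int\Big(\frac12u'^2+\Big(G-\frac{b^2}8-\nu\Big)u^2\Big)dx\ge\int_{b-d}^\infty\Big(\frac12\tilde u'^2+\Big(\frac b4(x-b+d)-\mu\Big)\tilde u^2\Big)dx\ge0 .
$$
Thus $\lambda_m\ge b^2/8+\mu-11/4$, which is at least $\Psi'(m)-c$ by (\ref{eq:b}). $\square$

\bigskip

\end{document}
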